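# Minimax signal strength for variable selection in sparse semi-functional regression with a given index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar response depends linearly on at most $s=n^\sigma$ of polynomially many real covariates, $0<\sigma<1$, and nonparametrically on a given projection of a curve. The link, and the regression of each covariate on the projection, are $\alpha$-Hölder. The projection has a density bounded away from zero, and the errors and residual covariates are sub-Gaussian, the latter with well-conditioned covariance. We prove that the smallest signal at which the relevant covariates can be identified is $n^{-\kappa+o(1)}$, where $\kappa$ equals $1/2$, $(8\alpha-\sigma)/(8\alpha+2)$ or $\alpha(2-\sigma)$ in three explicit regimes. The same exponent governs the estimation of a single coefficient when the support is known. The linear-model exponent therefore survives exactly when $\alpha\ge(1+\sigma)/4$. The bounds match up to logarithms in the first two regimes, and up to an arbitrarily small power of $n$ in the third. For a known support and $\sigma<2\kappa$, we also find the minimax exponent for uniform estimation of the link.

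*Keywords:* Functional data analysis; Variable selection; Minimax lower bound; Partial linear model; Hölder smoothness; Semiparametrics

## 1 Introduction

Data in which a curve is recorded together with many scalar measurements call on both functional data analysis and high-dimensional statistics. One way to model them is to let the scalar covariates act through a sparse linear term, and the curve through an unknown function of a projection. This is the sparse semi-functional partial linear single-index model of Novo, Aneiros and Vieu (2021), NAV from now on, which builds on Aneiros, Ferraty and Vieu (2015). For a local minimizer near the true direction, NAV state that the relevant covariates are selected consistently, that linear combinations of their coefficients converge at the root-$n$ rate, and that the link is estimated at the univariate rate.

These conclusions involve a trade-off between smoothness and the number $s$ of relevant covariates. NAV ask the regression of each variable on the index to be $\alpha$-Hölder, one variable at a time. When the index has a density bounded above and below, their conditions on the bandwidth $h$ include $ns^2h^{4\alpha}=O(1)$ and $s^2\log^4 n=O(nh^2)$. For $s=n^\sigma$ this forces
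$$\alpha>\tfrac12,\qquad \sigma<\frac{2\alpha-1}{4\alpha+2}\le\tfrac16. \tag{1}$$
We ask how much of this trade-off belongs to the problem rather than to the method.

In fixed dimension, differencing gives root-$n$ estimates for $\alpha>1/2$ (Wang, Brown and Cai 2011). Robins et al. (2008, 2009) identified the threshold $\alpha=1/4$, and the rate $n^{-4\alpha/(4\alpha+1)}$ below it, for closely related functionals. Gu et al. (2026) and Hu and Simchi-Levi (2026) study one coefficient over abstract nuisance classes. In high dimension, Han, Ren and Zhu (2017) bound the Euclidean error of a pairwise-difference lasso, also for rough links. The lower bound of Yu, Levine and Cheng (2019) for the linear part coincides with that of the sparse linear model. For selection in the linear model, the benchmark signal is $\sqrt{\log p/n}$ (Wainwright 2009). We know of no earlier lower bound for selection, or for one coefficient, in which the Hölder smoothness required increases with $s$.

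We prove such bounds and matching upper bounds, for a given direction and under the sub-Gaussian conditions of Section 4.2. There are three findings:

i) The linear-model exponent for selection, and root-$n$ estimation of one coefficient, are attainable exactly when $\sigma\le4\alpha-1$.

ii) Beyond this line the exponent deteriorates in two stages. This happens even when the only covariate in doubt is independent of the curve.

iii) For $\alpha\ge1/2$ and a known support, the link has the univariate exponent exactly when $\sigma\le1/(2\alpha+1)$.

Section 2 presents the model, Section 3 the estimators, and Section 4 the assumptions and results. Section 5 is a summary. Proofs and technical lemmas are in Appendices A and B.

## 2 The model

We observe independent copies of $(Y,X,\mathcal X)$, where $X\in\mathbb R^p$, $\mathcal X$ lies in a separable Hilbert space, and
$$Y=X^\top\beta+m(T)+\varepsilon,\qquad T=(\langle\theta_1,\mathcal X\rangle,\dots,\langle\theta_d,\mathcal X\rangle)\in[0,1]^d. \tag{2}$$
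The orthonormal directions $\theta_1,\dots,\theta_d$ are given, and $d$ is fixed. The model of NAV is the case $d=1$. Put
$$g_0(T)=\mathbb E(Y\mid T),\quad g(T)=(g_1(T),\dots,g_p(T))^\top=\mathbb E(X\mid T),\quad \eta=X-g(T),$$
and let $S=\{j:\beta_j\ne0\}$.

NAV confine the direction to a ball of radius $v_n=o(1/n)$ around the truth, and their hypotheses allow $v_n=0$. Our upper bounds concern that case. Our lower bounds remain valid when the direction is unknown, since they hold when it is revealed.

## 3 The paired least-squares estimators

### 3.1 Some initial notation

Fix $0<\alpha\le1$ and $0<\sigma<1$. Put $\gamma=\alpha/d$ and $s=\lceil n^\sigma\rceil$, and define
$$
\kappa=\begin{cases}
1/2, & \sigma\le4\gamma-1 &\text{(regime I)},\\[3pt]
\dfrac{8\gamma-\sigma}{8\gamma+2}, & 4\gamma-1<\sigma\le\dfrac{4\gamma}{2\gamma+1} &\text{(regime II)},\\[9pt]
\gamma(2-\sigma), & \sigma>\dfrac{4\gamma}{2\gamma+1} &\text{(regime III)}.
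\end{cases} \tag{3}
$$
The exponent is continuous across the boundaries. Regimes II and III occur only for $\gamma<1/2$, and there $\kappa<1/2$. The inequality $\sigma<2\kappa$ holds in regime I, and in regime II except at its upper endpoint.

### 3.2 The estimators

We pair observations that fall in the same small cube, as in Robins et al. (2008). Let $N_0=n^{2\kappa}$ if $\sigma<2\kappa$, and $N_0=s(\log n)^{1/(2\gamma)}$ otherwise. Let $K$ be the smallest $d$th power of an integer with $K\ge n^2/N_0$, and divide $[0,1]^d$ into $K$ equal cubes.

Take $N=\lceil c_0n^2/K\rceil$ cubes containing at least two of the $T_i$, where $c_0$ is a small constant, and take one pair from each. These choices use only the $T_i$. If there are too few such cubes, the estimators are defined arbitrarily. Subtracting within pairs gives the $N$ equations
$$\widetilde Y=\widetilde X\beta+\widetilde m+\widetilde\varepsilon .$$
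For $J\subset\{1,\dots,p\}$, let $P_J$ be the projector onto the columns of $\widetilde X_J$. The selected set is
$$\widehat S\in\arg\min_{|J|\le s}\ \big\{\|(I-P_J)\widetilde Y\|^2+\lambda|J|\big\},\qquad \lambda=C_0Nn^{-2\kappa}\log n,$$
for a suitable constant $C_0$. When $p=s$, we write $\widehat\beta$ for the least-squares estimator of $\widetilde Y$ on $\widetilde X$.

To estimate the link, compute $\widehat\beta$ from half of the sample. Divide $[0,1]^d$ into $K'\asymp(n/\log n)^{1/(2\gamma+1)}$ equal cubes. On each cube, let $\widehat m$ be the average of $Y_i-X_i^\top\widehat\beta$ over the other half.

## 4 Asymptotic theory

### 4.1 Some additional notation

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the Euclidean or operator norm, the Frobenius norm, and the $L^1$ norm of densities. The Hölder seminorm is $[f]=\sup_{t\ne t'}|f(t)-f(t')|/\|t-t'\|_\infty^\alpha$. Constants $c,C>0$ do not depend on $n$ or on the law of the data.

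For an arbitrary fixed $\epsilon>0$, put
$$
\overline r_n=\begin{cases}n^{-\kappa},&\sigma<2\kappa,\\ n^{-\kappa}\sqrt{\log n},&\text{otherwise},\end{cases}
\qquad
\underline r_n=\begin{cases}n^{-\kappa}(\log n)^{-3},&\text{regimes I and II},\\ n^{-\kappa-\epsilon},&\text{regime III}.\end{cases}
$$

### 4.2 Assumptions

Fix $M\ge3$ and let $s\le p\le n^M$. The class $\mathcal P_n(p)$ consists of the laws satisfying (2) and the following conditions.

***Conditions on the index.*** $T$ has a density with values in $[1/M,M]$.

***Conditions on the smoothness.*** $[m]\le M$ and $[g_0]\le M$. For $1\le j\le p$, $[g_j]\le M$ and $\|g_j\|_\infty\le M$.

***Conditions on the random variables.*** Almost surely, for all $v\in\mathbb R^p$ and $x\in\mathbb R$,
$$\mathbb E(\eta\eta^\top\mid T)\succeq M^{-1}I,\qquad \mathbb E(e^{v^\top\eta}\mid T)\le e^{M\|v\|^2/2},\qquad \mathbb E(e^{x\varepsilon}\mid X,\mathcal X)\le e^{Mx^2/2}.$$

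***Conditions on the parameters.*** $|S|\le s$.

We write $\mathcal P_n(p,\mu)$ for the subclass in which $|\beta_j|\ge\mu$ for all $j\in S$. Taking $p=s$ amounts to knowing a set of $s$ covariates that contains the support.

**Remark 4.1.** The coordinatewise smoothness condition is the one used by NAV. Their moment conditions are replaced here by sub-Gaussian ones, and we do not bound the variance of $Y$. Our eigenvalue condition is conditional on $T$ and concerns all the covariates, so it is stronger than theirs. In the laws used for the lower bounds, $T$ is uniform, and $\eta$ and $\varepsilon$ are Gaussian, independent of each other and of the curve.

### 4.3 Results

The first result determines the signal strength needed for selection.

**Theorem 4.2 (Variable selection).** *Under the conditions of Section 4.2:*

*(a) There is a constant $C$ such that $\mathbb P(\widehat S\ne S)\to0$ uniformly over $\mathcal P_n(p,Cn^{-\kappa}\sqrt{\log n})$.*

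*(b) With the infimum taken over all selection procedures,*
$$\liminf_{n\to\infty}\ \inf_{\check S}\ \sup_{\mathcal P_n(p,\underline r_n)}\mathbb P(\check S\ne S)\ge\tfrac12 .$$

**Remark 4.3.** The proof of (b) compares two families of laws whose supports differ in one known covariate. That covariate is independent of $\mathcal X$. It is affected because it is weakly correlated with each of the other relevant covariates, and each of those is slightly confounded by the curve. The eigenvalues of the residual covariance lie in $[1/3,3]$ throughout.

The same exponent applies to estimation.

**Theorem 4.4 (One coefficient).** *Let $p=s$.*

*(a) $e^\top(\widehat\beta-\beta)=O_p(\overline r_n)$, uniformly over $\mathcal P_n(s)$ and over deterministic unit vectors $e$.*

*(b) With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\check\beta_1}\ \sup_{\mathcal P_n(s)}\mathbb P(|\check\beta_1-\beta_1|\ge\underline r_n)\ge\tfrac12 .$$

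**Corollary 4.5.** *A coefficient can be estimated at the root-$n$ rate uniformly over $\mathcal P_n(s)$ if and only if $\gamma\ge(1+\sigma)/4$. The same condition is necessary and sufficient for uniformly consistent selection at a signal strength $n^{-1/2+o(1)}$.*

**Remark 4.6.** For $d=1$, the region (1) is thus replaced by $\sigma\le4\alpha-1$, and no procedure can go further. Smoothness $1/2$ is exactly what is needed to cover every $\sigma<1$. To cover every $\sigma<1/2$, which is the range permitted by NAV's condition $p=o(n^{1/2})$, the exact requirement is $\alpha\ge3/8$. For a Lipschitz link of three indices, the boundary is $s=n^{1/3}$.

The obstruction cannot be read off from the Euclidean error. If $p=s$ and $\gamma\ge1/4$, Lemmas B.1 and B.2 with $K\asymp n$ give $\|\widehat\beta-\beta\|=O_p(\sqrt{s/n})$ for every $\sigma<1$. So for $1/4\le\gamma<(1+\sigma)/4$, the whole vector can be estimated at the oracle rate, although selection and single coefficients are polynomially harder than in the linear model.

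The last result concerns the link.

**Theorem 4.7 (The link).** *Let $p=s$ and $\sigma<2\kappa$, and put $\nu=\min\{\gamma/(2\gamma+1),\ \kappa-\sigma/2\}$. Then $\|\widehat m-m\|_\infty=O_p(n^{-\nu}\sqrt{\log n})$ uniformly over $\mathcal P_n(s)$, and*
$$\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_{\mathcal P_n(s)}\mathbb P\big(\|\check m-m\|_\infty\ge n^{-\nu}(\log n)^{-3}\big)\ge\tfrac12 .$$

**Remark 4.8.** For $d=1$ and $\alpha\ge1/2$, the univariate exponent is attained exactly when $\sigma\le1/(2\alpha+1)$. This is twice the bound in Condition C of the last corollary of NAV.

## 5 Summary

Under coordinatewise Hölder conditions, the smoothness needed for selection grows with the number of relevant covariates, and (3) gives the exact exponent for every $0<\sigma<1$.

The upper bounds use the direction and the values of $\alpha$, $\sigma$ and $M$, and $\widehat S$ requires an exhaustive search. We have not determined the logarithmic factors, or the factor $n^{o(1)}$ in regime III. Further restrictions on the covariance of $\eta$, beyond bounded eigenvalues, may allow better rates.

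## Appendix A. Proofs

The proofs rely on the lemmas of Appendix B.

### A.1 Proof of Theorem 4.2

*Part (a).* Work on the event of Lemma B.2. Put $\mu=n^{-\kappa}\sqrt{\log n}$ and $z=\widetilde m+\widetilde\varepsilon$, and let $\beta_{\min}$ be the assumed lower bound on the nonzero coefficients.

For $J\ne S$ with $|J|\le s$, let $j_1=|S\setminus J|$, $j_2=|J\setminus S|$ and $j=j_1+j_2$. The projectors $Q_1=P_{J\cup S}-P_J$ and $Q_2=P_{J\cup S}-P_S$ have rank at most $j$. At most $p^j$ sets correspond to a given $j$.

Apply Lemma B.1(b) to $\widetilde\varepsilon$, conditionally on the covariates, with $x=(M+1)j\log n$. With probability tending to one, $\|Q_i\widetilde\varepsilon\|^2\le Cj\log n$ for all $J$ and $i=1,2$. Since $N\ge cn^{2\kappa}$, this and (7) give
$$\|Q_iz\|^2\le C_1jN\mu^2 .$$
Moreover $Q_2\widetilde X\beta=0$, while (5) gives
$$\|Q_1\widetilde X\beta\|^2=\min_v\|\widetilde X\beta-\widetilde X_Jv\|^2\ge c_1Nj_1\beta_{\min}^2 .$$
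The criterion at $J$ minus the criterion at $S$ therefore equals
$$\|Q_1\widetilde Y\|^2-\|Q_2\widetilde Y\|^2+\lambda(j_2-j_1)\ \ge\ \tfrac12c_1Nj_1\beta_{\min}^2-2C_1jN\mu^2+\lambda(j_2-j_1).$$
With $C_0=3C_1$, the right side is $j_1N(c_1\beta_{\min}^2/2-5C_1\mu^2)+j_2C_1N\mu^2$. This is positive once $\beta_{\min}\ge C\mu$ with $C$ large.

*Part (b).* Take the priors $\Pi_\pm$ of Lemma B.4, and let $\xi_*\sim N(0,1)$ be independent of everything else. Define
$$X^\dagger=(\xi_*,\ X-\xi_*u_0),\qquad Y^\dagger=Y+X^{\dagger\top}\beta^\circ,\qquad \beta^\circ=\Delta\,(1,\ 3\iota). \tag{4}$$
Since $X^\top\beta=\xi_*\,u_0^\top\beta+(X-\xi_*u_0)^\top\beta$, the new variables satisfy (2) with the same $m$ and $\varepsilon$, and with coefficient vector
$$(\Delta\pm\Delta,\ \ 3\Delta\iota+\beta).$$
Its first entry is $2\Delta$ under $\Pi_+$ and $0$ under $\Pi_-$. All its other entries have absolute value at least $2\Delta$.

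The new covariate regression is $(0,g)$, and the new response regression is $g_0+3\Delta\iota^\top g$. The smoothness conditions therefore hold. The linear map from $(\xi_*,X)$ to $X^\dagger$ has squared singular values $1$ and $(3\pm\sqrt5)/2$. So the new residual covariance has eigenvalues in $[1/3,3]$ for large $n$.

Append independent standard normal covariates with zero coefficients to reach dimension $p$. All the resulting laws belong to $\mathcal P_n(p,\underline r_n)$.

The transformation is the same under both priors, so the two mixtures remain at total variation distance $o(1)$. The event $\{1\in\check S\}$ is a test between them, and its two error probabilities sum to at least $1-o(1)$. ∎

### A.2 Proof of Theorem 4.4

*Part (a).* On the event of Lemma B.2, let $w=\widetilde X(\widetilde X^\top\widetilde X)^{-1}e$. Then $\|w\|\le CN^{-1/2}$ by (5), and
$$e^\top(\widehat\beta-\beta)=w^\top\widetilde m+w^\top\widetilde\varepsilon.$$
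The vector $w$ lies in the column space of $\widetilde X$, so (7) gives $|w^\top\widetilde m|\le C\overline r_n$. Conditionally on the covariates, $w^\top\widetilde\varepsilon$ is centred and sub-Gaussian with variance proxy $C/N\le Cn^{-2\kappa}$. Hence, for $x\ge1$,
$$|e^\top(\widehat\beta-\beta)|\le Cx\,\overline r_n\quad\text{with conditional probability at least }1-2e^{-x^2}.$$

*Part (b).* Use (4) with $\beta^\circ=0$. The first coefficient is $\pm\Delta$ under $\Pi_\pm$, and the sign of $\check\beta_1$ is a test between the two mixtures. ∎

Corollary 4.5 follows from the two theorems, because $\kappa=1/2$ in regime I and $\kappa<1/2$ elsewhere.

### A.3 Proof of Theorem 4.7

Let bars denote averages over the second half of the sample within one of the $K'$ cubes. For $t$ in that cube,
$$\widehat m(t)-m(t)=(\bar m-m(t))+\bar\varepsilon-\bar X^\top(\widehat\beta-\beta).$$
With probability tending to one, every cube contains at least $cn/K'$ points. Sub-Gaussian tails and a union bound then give, in every cube,
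$$|\bar m-m(t)|+|\bar\varepsilon|\le C(\log n/n)^{\gamma/(2\gamma+1)},\qquad\|\bar X\|\le C\sqrt s .$$
The vectors $\bar X$ are independent of $\widehat\beta$. Apply the tail bound of Section A.2 to each of them with $x=\sqrt{2\log n}$. The last term is then at most $Cn^{-\kappa}\sqrt{s\log n}$ in every cube, which proves the upper bound.

If $\nu=\gamma/(2\gamma+1)$, the lower bound already holds when $\beta=0$. Indeed, Stone (1982) shows that the sup-norm error of any estimator exceeds $c(\log n/n)^{\gamma/(2\gamma+1)}$ with worst-case probability tending to one.

Otherwise $\nu=\kappa-\sigma/2<\gamma$. Take the priors of Lemma B.4, replace $X$ by $X+\sqrt q\,u_0$, and append independent covariates to reach dimension $s$. Each $g_j$ changes by $0$ or $1$, and the link becomes $m\mp\sqrt q\,\Delta$. Here $\|m\|_\infty\le n^{-\gamma}$, while $\sqrt q\,\Delta\gg n^{-\nu}(\log n)^{-3}$. The sign of $\check m(0)$ is again a test between the two mixtures. ∎

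## Appendix B. Technical lemmas

### B.1 Known results

**Lemma B.1.** *(a) Centred Gaussian densities with covariances $\Sigma_1,\Sigma_2\succeq I/2$ are at $L^1$ distance at most $2\|\Sigma_1-\Sigma_2\|_F$.*

*(b) Let $\Xi$ be an $N\times r$ matrix whose rows are independent centred sub-Gaussian vectors with variance proxy $2M$. Let $Q$ be a fixed projector of rank at most $r'$, and suppose that $r+x\le N$. With probability at least $1-4e^{-x}$,*
$$\|\Xi^\top\Xi-\mathbb E\,\Xi^\top\Xi\|\le C\sqrt{N(r+x)},\qquad\|Q\Xi\|^2\le C(r+r'+x).$$

For (a), the two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}(\Sigma_1^{-1}E\Sigma_2^{-1}E)\le2\|E\|_F^2$, where $E=\Sigma_1-\Sigma_2$. Pinsker's inequality then applies. Part (b) is the standard net argument with the Bernstein and Hoeffding inequalities (Vershynin 2018, Chapter 4).

### B.2 The paired design

**Lemma B.2.** *Let $K\ge n$ be a $d$th power with $n^2/(Ks\log n)\to\infty$, and put $\omega=K^{-\gamma}$. With probability tending to one, uniformly over $\mathcal P_n(p)$, the $N$ pairs exist and every $J$ with $|J|\le2s$ satisfies*
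$$\|\widetilde X_Jv\|^2\ge c_1N\|v\|^2\quad\text{for all }v, \tag{5}$$
$$\|P_J\widetilde m\|\le C\sqrt N\,\omega\min\big\{1,\ \sqrt s\,\omega+\sqrt{s\log n/N}\big\}. \tag{6}$$
*For the value of $K$ in Section 3.2, it follows that*
$$\|P_J\widetilde m\|\le C\sqrt N\,\overline r_n. \tag{7}$$

*Proof.* Each cube contains at least two points with probability at least $c(n/K)^2$. These events are negatively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan 1983). Chebyshev's inequality gives the existence of the pairs when $c_0$ is small.

Condition on the $T_i$ and write $\widetilde X=\widetilde G+\widetilde\eta$. The entries of $\widetilde G$ and $\widetilde m$ are bounded by $M\omega$. The rows of $\widetilde\eta$ are independent and have covariance at least $2I/M$.

Let $Q$ project onto the span of $\widetilde m$ and the columns of $\widetilde G_J$. Apply Lemma B.1(b) to $\widetilde\eta_J$ with $x=3Ms\log n$, and take a union bound over $J$. This gives $\|Q\widetilde\eta_J\|^2\le Cs\log n=o(N)$ and
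$$\|\widetilde X_Jv\|^2\ge\|(I-Q)\widetilde\eta_Jv\|^2\ge(2N/M-o(N))\|v\|^2,$$
which is (5).

Clearly $\|P_J\widetilde m\|\le\|\widetilde m\|\le M\sqrt N\omega$. By (5), we also have
$$\|P_J\widetilde m\|\le CN^{-1/2}\big(\|\widetilde G_J^\top\widetilde m\|+\|Q\widetilde\eta_J\|\,\|\widetilde m\|\big)\le C\big(\sqrt{Ns}\,\omega^2+\omega\sqrt{s\log n}\big).$$
These two bounds give (6).

If $\sigma<2\kappa$, then $K\asymp n^{2-2\kappa}$, and (3) gives $\sqrt s\,\omega^2\le Cn^{-\kappa}$. Hence $s\omega^2\log n\le Cn^{\sigma/2-\kappa}\log n\to0$, and the second bound in (6) gives (7). Otherwise $\kappa=\gamma(2-\sigma)$ and $\omega\le Cn^{-\kappa}\sqrt{\log n}$, so the first bound gives (7). ∎

### B.3 A chain of hidden directions

The next lemma is the main tool in regime III. It concerns a chain of Gaussian vectors in which only neighbours are correlated, and each interior vector is hidden along a random direction. It shows that the relative sign of the two ends cannot be recovered.

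The motivation comes from Kong and Valiant (2018), where higher powers of an unknown covariance need more observations to estimate. Lu (2026) proves a lower bound for one coefficient of a linear model in proportional dimension. Neither result is used below.

**Lemma B.3.** *Fix $k\ge1$, and let $N,q\to\infty$ with $N(N/q)^k\to0$. Let $W=(W_0,\dots,W_{k+1})\sim N(0,\Sigma)$, with $W_j\in\mathbb R^N$. Assume that $\Sigma$ is block tridiagonal and that $\|\Sigma-I\|\to0$.*

*Independently, let $u_1,\dots,u_k$ be uniform on the unit sphere of $\mathbb R^q$, and let $G_1,\dots,G_k$ be standard Gaussian $N\times q$ matrices. Put*
$$O_j=W_ju_j^\top+G_j(I-u_ju_j^\top).$$
*Then the total variation distance between the laws of $(W_0,O_1,\dots,O_k,W_{k+1})$ and $(W_0,O_1,\dots,O_k,-W_{k+1})$ tends to zero.*

*Proof.* We approximate the first density by a Gaussian integral, and then show that this integral is almost symmetric. Constants may depend on $k$. Note that $N=o(q)$.

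*Step 1: directions of variable length.* Put $\mathcal Q=\Sigma^{-1}-I$, so that $\|\mathcal Q\|\to0$. Let $\varphi$ be the standard Gaussian density of $D=(w_0,O_1,\dots,O_k,w_{k+1})$. For $v_j=\sqrt{\rho_j}\,u_j$, define
$$w(v)=(w_0,O_1v_1,\dots,O_kv_k,w_{k+1}),\qquad f_v(D)=\varphi(D)\exp\{-\tfrac12w(v)^\top\mathcal Q\,w(v)\}.$$
Let $H_\rho=\operatorname{diag}(I,\sqrt{\rho_1}I,\dots,\sqrt{\rho_k}I,I)$. For $\rho\in\mathcal B=(0,2]^k$, the integral of $f_v$ is
$$Z(\rho)=\det(I+\mathcal QH_\rho^2)^{-1/2}.$$
The density $f_v/Z(\rho)$ is that of the construction in the lemma, given the $u_j$, with $\Sigma$ replaced by $(I+H_\rho\mathcal QH_\rho)^{-1}$. Let $p_\rho$ be its average over the $u_j$. The density of interest is $p_{\mathbf 1}$, and Lemma B.1(a) gives
$$\|p_\rho-p_{\mathbf 1}\|_1\le C\sqrt N\,\|\rho-\mathbf 1\|. \tag{8}$$

The matrix $H_\rho^2$ is affine in $\rho$, and each $\rho_j$ acts on a block of size $N$. Thus the first and second derivatives of $\log Z$ are $O(N)$ on $\mathcal B$, and
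$$\log Z(\rho)=\log Z(\mathbf 1)+\tau^\top(\rho-\mathbf 1)+r(\rho),\qquad|\tau_j|\le CN,\quad|r(\rho)|\le CN\|\rho-\mathbf 1\|^2. \tag{9}$$

*Step 2: the approximation.* We have $O_jO_j^\top=W_jW_j^\top+G_j(I-u_ju_j^\top)G_j^\top$. The second term is Wishart with $q-1$ degrees of freedom. By Lemma B.1(b), the event
$$\mathcal G=\Big\{\max_j\|O_jO_j^\top/q-I\|\le C\sqrt{N/q}\Big\}$$
has $p_{\mathbf 1}$-probability tending to one.

Now take the $v_j$ independent $N(0,I/q)$. Then $\rho_j\sim\chi_q^2/q$, independently of $u_j$. Define
$$p^*(D)=1_{\mathcal G}(D)\,Z(\mathbf 1)^{-1}\,\mathbb E_v\big[e^{-\tau^\top(\rho-\mathbf 1)}f_v(D)\big].$$
We claim that
$$\|p^*-p_{\mathbf 1}\|_1\to0. \tag{10}$$

By (9), the contribution of $\rho\in\mathcal B$ to $p^*$ is $1_{\mathcal G}\,\mathbb E[1_{\mathcal B}e^{r(\rho)}p_\rho]$. By (8), its $L^1$ distance from $p_{\mathbf 1}$ is at most
$$\int_{\mathcal G^c}p_{\mathbf 1}+\mathbb P(\mathcal B^c)+\mathbb E\big[1_{\mathcal B}(e^{CN\|\rho-\mathbf 1\|^2}-1)\big]+C\sqrt N\,\mathbb E\|\rho-\mathbf 1\|.$$
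For $0<t\le1$, $\mathbb P(|\rho_j-1|\ge t)\le2e^{-qt^2/8}$. The last three terms are therefore $O(e^{-q/8})$, $O(N/q)$ and $O(\sqrt{N/q})$.

For the contribution of $\rho\notin\mathcal B$, note that $\|O_jv_j\|^2\le2q\rho_j$ on $\mathcal G$, and that $Z(\mathbf 1)^{-1}\le e^{CN}$. Integrating over $D$ bounds its $L^1$ norm by
$$e^{CN}\,\mathbb E\Big[1_{\mathcal B^c}\exp\Big\{(q\|\mathcal Q\|+CN)\sum_j\rho_j\Big\}\Big]\le e^{-q/16+o(q)}.$$
The last step uses the Cauchy–Schwarz inequality and $\mathbb Ee^{t\rho_j}=(1-2t/q)^{-q/2}$. This proves (10).*Step 3: the Gaussian integral.* Up to a constant, the factor $e^{-\tau_j\rho_j}$ changes the law of $v_j$ to $N(0,I/(q+2\tau_j))$. For fixed $O=(O_1,\dots,O_k)$, the vector $w_j=O_jv_j$ then has law $N(0,\Gamma_j)$, where $\Gamma_j=O_jO_j^\top/(q+2\tau_j)$. Put
$$\Lambda=\operatorname{diag}(0,\ \Gamma_1^{-1}-I,\ \dots,\ \Gamma_k^{-1}-I,\ 0).$$
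On $\mathcal G$ we have $\|\Lambda\|\le C\sqrt{N/q}$. As a function of $(w_0,w_{k+1})$, $p^*$ is proportional to
$$\int\exp\{-\tfrac12w^\top(\Sigma^{-1}+\Lambda)w\}\,dw_1\cdots dw_k .$$
Thus $p^*(D)=c(O)\,n_O(w_0,w_{k+1})$, where $n_O$ is a centred Gaussian density. Its covariance consists of the four corner blocks of
$$(\Sigma^{-1}+\Lambda)^{-1}=\sum_{i\ge0}\Sigma(-\Lambda\Sigma)^i .$$

Since $\Sigma$ is block tridiagonal and $\Lambda$ is block diagonal, the $i$th term has block bandwidth at most $i+1$. Its $(0,k+1)$ block therefore vanishes for $i<k$. The $(0,k+1)$ block of the sum has operator norm at most $C(N/q)^{k/2}$, and hence Frobenius norm at most $C\sqrt{N(N/q)^k}$.

Changing the sign of $w_{k+1}$ changes only this block and its transpose. By Lemma B.1(a), it changes $n_O$ by $o(1)$ in $L^1$, uniformly on $\mathcal G$. Since $\int c(O)\,dO=\|p^*\|_1\to1$, it also changes $p^*$ by $o(1)$. Together with (10), this proves the lemma. ∎

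### B.4 The least favourable laws

In the following construction, a rough random function supplies part of the covariance of each observation, and the noise supplies the rest. A single observation then carries no information. Shen et al. (2020) use a scalar version of this device for variance estimation.

**Lemma B.4.** *For large $n$ there are integers $q\asymp s$ and $p_0\le s-1$, a number $\Delta$ with $\Delta/\underline r_n\to\infty$, and two priors $\Pi_\pm$ on laws of the form (2) with $p_0$ covariates, having the following properties. Let $u_0\in\mathbb R^{p_0}$ have its first $q$ entries equal to $q^{-1/2}$ and the others zero, and let $\iota=(1,-1,1,\dots)\in\mathbb R^{p_0}$.*

*(i) The two mixture laws of the sample are at total variation distance $o(1)$.*

*(ii) Under every law in the priors, $T$ is uniform, and $\eta$ and $\varepsilon$ are centred Gaussian, independent of each other and of $\mathcal X$. Also $\|\operatorname{Cov}\eta-I\|=o(1)$ and $\operatorname{Var}\varepsilon\le1$.*

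*(iii) Under $\Pi_\pm$, $u_0^\top\beta=\pm\Delta$ and $\|\beta\|_\infty\le\Delta$.*

*(iv) Uniformly over these laws and over $j$, the quantities $[m]$, $[g_0]$, $[g_j]$, $\|g_j\|_\infty$ and $[\Delta\iota^\top g]$ are $o(1)$. Also $\|m\|_\infty\le n^{-\gamma}$.*

*Proof.* Fix any law of $\mathcal X$ for which $T$ is uniform.

In regime I, take $p_0=q=s-1$, $X\sim N(0,I)$, $\varepsilon\sim N(0,1)$, $m=0$ and $\beta=\pm\Delta u_0$, with $\Delta=n^{-1/2}/\log n$. The Kullback–Leibler divergence between the two samples is $2n\Delta^2\to0$, and (ii)–(iv) are immediate. We now treat the other two regimes.

*Step 1: parameters.* In regime III we may decrease $\epsilon$, so we assume that $\epsilon<\sigma$ and $\gamma(2-\sigma+\epsilon)<\sigma/2$. Choose an integer $k$, a $d$th power $K$, and numbers $a$ and $b$ as follows.

| | $k$ | $K$ | $a$ | $b$ |
|---|---|---|---|---|
| Regime II | $0$ | $\asymp n^{2-2\kappa}$ | $\sqrt s\,K^{-\gamma}/\log n$ | $K^{-\gamma}/\log n$ |
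| Regime III | $\lceil1/\epsilon\rceil$ | $\asymp n^{2-\sigma+\epsilon}$ | $1/\log n$ | $K^{-\gamma}/\log n$ |

In both cases $n\le K\le n^2$ and $b\le a\le C/\log n$. Put $q=\lfloor(s-1)/(k+1)\rfloor$ and $p_0=(k+1)q$. Split the $p_0$ coordinates into consecutive blocks $0,\dots,k$ of size $q$. For $1\le j\le k$, draw $u_j$ independently and uniformly from the unit sphere of block $j$.

*Step 2: rough fields.* Let $\psi(x)=\cos(\pi x/2)1_{\{|x|\le1\}}$. For $z\in\{0,\dots,K^{1/d}\}^d$, put $\psi_z(t)=\prod_{i\le d}\psi(K^{1/d}t_i-z_i)$. Then $\sum_z\psi_z^2=1$ on $[0,1]^d$, and at most $2^d$ terms are nonzero at any point. With independent standard normal $\zeta_{lz}$, define
$$F_l=\sum_z\zeta_{lz}\psi_z\quad(0\le l\le k),\qquad F=(F_0,\dots,F_k)^\top .$$
By Gaussian and spherical tail bounds, there is an event $\mathcal E$ of prior probability $1-o(1)$ on which
$$\max_{l,z}|\zeta_{lz}|\le C\sqrt{\log n},\qquad\max_j\|u_j\|_\infty\le C\sqrt{\log n/q},\qquad\max_j|\iota^\top u_j|\le C\sqrt{\log n}.$$
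On $\mathcal E$, each $F_l$ is bounded by $C\sqrt{\log n}$ and has Lipschitz constant at most $CK^{1/d}\sqrt{\log n}$. Consequently
$$[F_l]\le CK^\gamma\sqrt{\log n}. \tag{11}$$

*Step 3: the laws.* Let $L$ have rows $0,\dots,k+1$ and columns $0,\dots,k$. Its only nonzero entries are
$$L_{jj}=a\quad(0\le j\le k),\qquad L_{j+1,j}=a\quad(0\le j<k),\qquad L_{k+1,k}=\mp b.$$
The matrix $\Omega=LL^\top$ is tridiagonal, and $\|\Omega\|\le4a^2$. Let $A$ be its upper left $(k+1)\times(k+1)$ block. Put $U=(u_0,\dots,u_k)$ and $V=\operatorname{diag}(U,1)$; both have orthonormal columns. Given the $u_j$ and the $\zeta_{lz}$, define
$$\binom XY=VLF(T)+\binom{\eta}{\xi},\qquad\binom\eta\xi\sim N(0,\ I-V\Omega V^\top)\ \text{ independent of }\mathcal X.$$
Then $\operatorname{Cov}\eta=I-UAU^\top$ and $\operatorname{Cov}(\eta,\xi)=\pm ab\,u_k$. Regressing $\xi$ on $\eta$ shows that (2) and (ii) hold, with
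$$\beta=\pm ab\,U(I-A)^{-1}e_k,\qquad\varepsilon=\xi-\eta^\top\beta,\qquad g_0=\mp bF_k,\qquad m=g_0-g^\top\beta.$$
Here $e_k$ is the last basis vector of $\mathbb R^{k+1}$. We let $\Pi_\pm$ be these priors conditioned on $\mathcal E$.

*Step 4: verification of (iii) and (iv).* We have $u_0^\top\beta=\pm\Delta$, where $\Delta=ab\,\big((I-A)^{-1}\big)_{0k}$ is not random. The entries of $A$ are nonnegative and $A_{j,j+1}=a^2$, so the Neumann series gives
$$a^{2k+1}b\le\Delta\le2ab.$$
In regime II, $\Delta\asymp n^{-\kappa}(\log n)^{-2}$. In regime III, $\Delta\ge cn^{-\kappa-\gamma\epsilon}(\log n)^{-2k-2}$, and $\gamma<1/2$. In both cases $\Delta/\underline r_n\to\infty$.

If $k=0$, then $\beta=\pm\Delta u_0$. If $k\ge1$, then $\|\beta\|_\infty\le Cab\sqrt{\log n/q}\le\Delta$ for large $n$. This proves (iii).

By (11), $[g_j]\le Ca\max_l\|u_l\|_\infty K^\gamma\sqrt{\log n}$. In regime II this is $O((\log n)^{-1/2})$, because $\|u_0\|_\infty=q^{-1/2}$. In regime III it is $O(K^\gamma/\sqrt s)=o(1)$. The same bound holds for $\|g_j\|_\infty$.

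Each of $g_0$, $m$ and $\Delta\iota^\top g$ is a linear combination of the $F_l$ with coefficients $O(b)$. For the last one, this uses $\Delta a\sqrt{\log n}=o(b)$. Their seminorms are therefore $O((\log n)^{-1/2})$, and $\|m\|_\infty\le Cb\sqrt{\log n}\le n^{-\gamma}$. This proves (iv).

*Step 5: verification of (i).* Removing the conditioning on $\mathcal E$ changes each mixture by $o(1)$ in total variation, so we remove it. Condition on the curves, and put
$$R_{ii'}=\sum_z\psi_z(T_i)\psi_z(T_{i'})\quad(i\ne i'),\qquad R_{ii}=0.$$
Then $R\succeq-I$ and $0\le R_{ii'}\le1$. Given $T_i$, an entry $R_{ii'}$ is nonzero with probability at most $4^d/K$.

Integrate out the $\zeta_{lz}$. Given the $u_j$, the data are centred Gaussian with covariance $I+V\Omega V^\top\otimes R$. Their coordinates along the columns of $V$ form a vector
$$W=(W_0,\dots,W_{k+1})\sim N(0,\ I+\Omega\otimes R),$$
where $W_{k+1}=(Y_1,\dots,Y_n)^\top$. The orthogonal coordinates are independent standard normal. Passing from one prior to the other changes the sign of $W_{k+1}$.

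In regime II there are no random directions. The two covariances are at least $I/2$, and their difference has Frobenius norm $\sqrt8\,ab\|R\|_F$. By Lemma B.1(a), the expected total variation distance is at most
$$Cab\,(\mathbb E\|R\|_F^2)^{1/2}\le Cab\,n/\sqrt K=O((\log n)^{-2}).$$

In regime III, put $N=\lceil n^2K^{-1}\log n\rceil$. By Markov's inequality, with probability tending to one at most $N$ rows of $R$ are nonzero. Since $n/K$ is polynomially small, a union bound shows that, with probability tending to one, no row has more than $\log n$ nonzero entries. On these events,
$$\|\Omega\otimes R\|\le4a^2\log n=4/\log n.$$

Choose $N$ observations that include all those with a nonzero row. The other observations are independent standard normal under both priors. So are the coordinates in block $0$ orthogonal to $u_0$. What remains is exactly the experiment of Lemma B.3, with the block tridiagonal matrix $\Sigma=I+\Omega\otimes R$ restricted to the chosen observations. Finally,
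$$N(N/q)^k\le Cn^{\sigma-k\epsilon}(\log n)^{k+1}\to0.$$
Lemma B.3 applies along every sequence of designs in these events, and hence uniformly over them. This proves (i). ∎

## References

Aneiros, G., Ferraty, F. and Vieu, P. (2015). Variable selection in partial linear regression with functional covariate. *Statistics* 49, 1322–1347.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Han, F., Ren, Z. and Zhu, Y. (2017). Pairwise difference estimation of high dimensional partially linear model. arXiv:1705.08930.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

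Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Novo, S., Aneiros, G. and Vieu, P. (2021). Sparse semiparametric regression when predictors are mixture of functional and high-dimensional variables. *TEST* 30, 481–504. arXiv:2401.14841.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589–3618.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

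Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 5728–5741.

Wang, L., Brown, L. D. and Cai, T. T. (2011). A difference based approach to the semiparametric partial linear model. *Electron. J. Stat.* 5, 619–641.

Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli* 25, 1289–1325.
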